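# How Many Error Spikes Does Learning Need? A Tight Threshold for Wide Random Feedforward Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Purely spike-based training methods such as SPIDE carry errors by spikes, and their energy advantage rests on these spikes being sparse. We determine how sparse they can be. We study integrate-and-fire networks of width $n\to\infty$ with Gaussian initial weights, random initial membrane potentials and tangent-kernel scaling. The numbers of layers, forward time steps and updates are fixed.

In a feedforward network, training the $\kappa$-th layer from the output, with everything above it frozen, has a threshold at
$$S_\kappa=(n/\log n)^{\kappa/(\kappa+1)}$$
backward spikes. With $S\gg S_\kappa$ spikes, a ternary backward pass performs gradient descent in the tangent kernel and learns any labelling of a finite set of static inputs. With $S\ll S_\kappa$ spikes, no event-driven rule changes the outputs in the limit. The lower bound allows any spike code over polynomially many time steps. It assumes that each layer has direct access only to its outgoing weights, and that only neurons which emit a backward spike are plastic.

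The kernel limit also holds for feedback networks and time-varying inputs, without a contraction assumption. There $\kappa$ is the number of layers times the number of time steps.

## 1. Introduction

Spiking neural networks (SNNs) spend energy mainly when neurons fire. For training to share this economy, the errors must also travel as spikes. Xiao et al. (2023) achieved this with SPIDE, which solves implicit differentiation with ternary spiking neurons. They measured a backward firing rate of about 3% and based their energy estimate on it. Over 50 backward time steps, this is still more than one spike per neuron.

Their theorems concern one gradient computation as the number of backward steps tends to infinity. This leaves open the question behind the energy estimate: how many error spikes does a network need in order to learn? Errors must be converted to spikes again at every layer, so the answer should depend on depth. It is not clear in advance whether the firing rate can tend to zero, or whether a better spike code could do far more.

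We settle this question for wide random feedforward networks in the kernel regime. Throughout, the width $n$ tends to infinity, with the depth, the number of forward time steps and the number of updates fixed. Our contributions are:

1. We give a ternary backward pass whose firing rate vanishes polynomially in $n$. If it has depth $\kappa$ and uses $S\gg S_\kappa$ spikes, the trained network follows kernel gradient descent (Theorem 1). This holds for the actual discontinuous network at any fixed latency. It covers feedback and time-varying inputs, the latter being a case left for future work by Xiao et al. (2023).
2. For feedforward networks, we prove that no event-driven rule, as defined in Section 4.3, can train layers at depth $\kappa$ or more with $S\ll S_\kappa$ spikes (Theorem 2). The two bounds match, including the logarithm.
3. We deduce a dichotomy for classifying finitely many static inputs. In $Q$ presentations, the expected number of mistakes is $O(\log^2Q)$ above the threshold and tends to $Q/2$ below it (Corollary 3).

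## 2. Related Work

**Spike-based and sparse training.** The closest methods are SpikeGrad (Thiele et al., 2020) and SPIDE, which builds on Xiao et al. (2021). We take the architecture, the ternary neuron and the spike-triggered update from SPIDE. Sparse backward passes were developed by Sun et al. (2017), Wiedemann et al. (2020) and Perez-Nieves and Goodman (2021). Keeping only large errors and adding noise before quantization are ideas from the first two of these works.

Chen et al. (2020) bound the variance caused by layerwise gradient quantization. QSGD (Alistarh et al., 2017) reduces an already computed gradient to $O(\sqrt n)$ nonzero entries. Wang (2026) studies limits on forward sparsity. To our knowledge, no earlier work determines the number of backward spikes needed for learning.

| Work | Backward signals | What is proved | Lower bound on spikes |
|---|---|---|---|
| SpikeGrad | spikes | equivalence to a discretized network | no |
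| SPIDE | spikes | long-time gradient limit, under norm bounds | no |
| Eilers et al. (2024) | dense, real | training limit for differentiable activations | no |
| This work | $o(n)$ spikes | training limit for spiking neurons | matching (feedforward) |

**Wide networks and lower bounds.** The tangent kernel is due to Jacot et al. (2018), and Eilers et al. (2024) adapted it to surrogate gradients. We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), which Yang and Littwin (2021) applied to training. Our quantizer becomes singular as $n$ grows, so their limit theorems do not cover it.

The scale $S_1=\sqrt{n/\log n}$ appears in De Palma et al. (2019) as a Hamming distance to the decision boundary of a random network. Similar exponents occur for the vector-in-subspace problem (Raz, 1999) and for iterated Forrelation (Bansal and Sinha, 2021). We do not use those results.

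## 3. Preliminaries

### 3.1. Spiking Neural Network Models

There are $L$ layers of $n$ integrate-and-fire neurons, run for $T$ time steps. An input is a sequence $x=(x[1],\dots,x[T])$ of vectors of fixed dimension. Their first coordinate is 1, which provides a bias. The input is *static* if all $x[t]$ are equal.

Time step $t$ of layer $l$ is called *stage* $j=(t-1)L+l$. We write $\ell(j)=l$, $X^j=x[1]+\dots+x[t]$ and $D=LT$. The cumulative currents $Z^j$ and spike counts $N^j$ of that layer are
$$Z^j=w_jW^{\ell(j)}N^{j-1}+\mathbf 1_{\ell(j)=1}FX^j,\qquad N^j=N^{j-L}+\mathbf 1\{u^{\ell(j)}+Z^j-N^{j-L}\ge1\},\tag{1}$$
with $N^j=0$ for $j\le0$. The membrane potential is $u+Z-N$, so the reset is by subtraction.

In a *feedback* network, $w_j=1$ for all $j\ge2$. In a *feedforward* network, $w_j=1$ exactly when $\ell(j)\ge2$. All other $w_j$ are 0. The output is $f=n^{-1/2}a^\top N^D$.

The initial weights are independent. The entries of $W^l$ are $\mathcal N(0,1/n)$, and those of $F$ and $a$ are $\mathcal N(0,1)$. The readout $a$ is never trained. Every forward pass draws fresh independent initial potentials $u^l_i$, uniform on $[0,1)$.

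For one neuron, put $\Psi^j=0$ for $j\le 0$, and define
$$\Psi^j=\operatorname{median}(\Psi^{j-L},Z^j,\Psi^{j-L}+1),\qquad m^j=\mathbf 1\{\Psi^{j-L}<Z^j<\Psi^{j-L}+1\}.$$
The neuron can compute its *mask* $m^j$ from its own currents. Let $R^{jk}=1$ if $k$ is the last stage $\le j$ of layer $\ell(j)$ with $m^k=1$, and let $R^{jk}=0$ otherwise.

**Lemma 1.** *We have $N^j=\lfloor u+\Psi^j\rfloor$. Hence $\mathbb E_uN^j=\Psi^j$ for fixed currents. The function $\Psi^j$ is 1-Lipschitz in the maximum norm of the currents, and $\partial\Psi^j/\partial Z^k=R^{jk}$ almost everywhere.*

*Proof.* By (1), $N^j=\operatorname{median}(N^{j-L},\lfloor u+Z^j\rfloor,N^{j-L}+1)$. The map $z\mapsto\lfloor u+z\rfloor$ is monotone, fixes 0 and commutes with adding 1, so it commutes with this recursion. The claims about $\Psi^j$ follow by induction. ∎

This is classical dithering (Schuchman, 1964). Oh and Lee (2026) give a related running-maximum formula for spike counts.

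### 3.2. Background about the Tangent Kernel

Fix a finite list of forward passes. The *limit neuron* of layer $l$ has an independent uniform initial potential for each pass. Its currents $\bar Z$ are centered, jointly Gaussian and independent of these potentials. For two passes, the second marked by a prime and possibly equal to the first,
$$\mathbb E\,\bar Z^k\bar Z'^j=w_kw_j\,\mathbb E\,\bar N^{k-1}\bar N'^{j-1}+\mathbf 1_{l=1}X^k\!\cdot X'^j .$$
Here $\bar N$ and $\bar R$ are computed from $\bar Z$ as above, so the law is determined stage by stage.

Let $\eta_0\ge0$ be the learning rate of $F$, and $\eta_l\ge0$ that of $W^l$. For two *distinct* passes with inputs $x,x'$, and stages $k,j$ of layer $l$, set
$$A^{kj}=\eta_lw_kw_j\,\mathbb E\,\bar N^{k-1}\bar N'^{j-1}+\eta_0\mathbf 1_{l=1}X^k\!\cdot X'^j,$$
$$\Theta^{kj}=\sum_{k',j'}\mathbb E\big[\bar R^{kk'}\bar R'^{jj'}\big]\big(A^{k'j'}+w_{k'}w_{j'}\Theta^{k'-1,j'-1}\big),\qquad K(x,x')=\Theta^{DD}.\tag{2}$$
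This is the usual tangent-kernel recursion, with $R$ as the derivative of the activation. The value $K(x,x)$ also uses two distinct passes.

**Proposition 1.**

1. *In each layer, the limit counts of all passes have a positive definite second-moment matrix.*
2. *The kernel $K$ is positive semidefinite.*
3. *In a feedforward network in which exactly one layer is trained, $K$ is strictly positive definite on static inputs.*

The proof is in Appendix C.

## 4. Training with Sparse Error Spikes

### 4.1. Sparse Ternary Backward Pass

Let $\operatorname{tern}(v,V)=\operatorname{sign}(v)\mathbf 1\{|v|>V\}$ be the ternary neuron that SPIDE builds from two ordinary neurons. Let $\varphi$ be the standard normal density. Choose a firing rate $r$, and define $\theta$ by $2\int_\theta^\infty\varphi=r$.

After a forward pass, we process the stages $j=D,\dots,1$. At the top, $b^D=a$ and $\nu_D=1$. If $j<D$ and $w_{j+1}=1$, then
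$$b^j=(W^{\ell(j+1)})^\top\delta^{j+1},\qquad \nu_j=\|\delta^{j+1}\|/\sqrt n.$$
We call these stages *active*. With fresh standard Gaussian noise $\chi^j$, an active stage generates the spikes and the gain
$$c^j=\operatorname{tern}\big(b^j+\nu_j\chi^j,\ \sqrt2\,\theta\nu_j\big),\qquad \vartheta_j=\frac{\nu_j}{\sqrt2\,\varphi(\theta)}.$$

A neuron holds each spike until the backward pass reaches a stage at which its mask is on. It then releases the spike:
$$\delta^j=\sum_{k\ge j,\ k\text{ active}}\vartheta_k\,R^{kj}\odot c^k .$$
Each ternary vector $R^{kj}\odot c^k$ is sent in its own time step. Finally, if $e$ is the derivative of the loss at the output,
$$\Delta W^l=-\frac{\eta_le}{n^{3/2}}\sum_{\ell(j)=l}w_j\,\delta^j(N^{j-1})^\top,\qquad \Delta F=-\frac{\eta_0e}{\sqrt n}\sum_{\ell(j)=1}\delta^j(X^j)^\top.\tag{3}$$

Only neurons that release a spike change their weights. Apart from spikes, the method uses the shared scalar $e$ and one gain per stage, which is a function of the released spikes.

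In a feedback network we run the whole backward pass and say that it has *depth* $\kappa=LT$. In a feedforward network we may run it through the top $\kappa\le L$ layers only, with zero learning rate below them. It then has depth $\kappa$.

### 4.2. Learning above the Threshold

We present fixed inputs $x_1,\dots,x_Q$, with one update after each. Pass $\tau$ has output $f_\tau$ and error $e_\tau=E_\tau(f_\tau)$, where $E_\tau$ is a fixed bounded continuous function. Taking $E_\tau=0$ gives a test pass.

**Theorem 1.** *Suppose that the backward pass has depth $\kappa$, that $r\le n^{-c}$ for some $c>0$, and that $nr/S_\kappa\to\infty$. Then, with probability tending to one, training uses $O(nr)$ backward spikes. Moreover, $(f_1,\dots,f_Q)$ converges in distribution to the solution of*
$$f_\tau=\Gamma_\tau-\sum_{\tau'<\tau}E_{\tau'}(f_{\tau'})\,K(x_{\tau'},x_\tau),\tag{4}$$
*where $\Gamma$ is centered Gaussian with covariance $\mathbb E\,\bar N^{\tau D}\bar N^{\tau'D}$.*

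The proof is in Appendix A. The vector $\Gamma$ is the limit of the untrained outputs, so (4) is kernel gradient descent. The firing rate does not appear in it. The backward pass and the update take $O(n^2r)$ synaptic operations, against order $n^2$ for a forward pass with $L\ge2$.

### 4.3. No Learning below the Threshold

Consider a feedforward network, and write $W^{L+1}=a^\top$. The *public record* contains:

- all inputs and labels, and any independent random bits;
- all currents, potentials, spikes and outputs of the forward passes so far;
- all backward spikes so far.

An *event-driven rule with budget $S$* works as follows. After each forward pass there are at most $n^{C_0}$ backward time steps, for a fixed $C_0$. At each step, layer $l$ emits a vector in $\{-1,0,1\}^n$. This vector is an arbitrary measurable function of the public record and of the whole matrix $W^{l+1}$.

The weights then change by arbitrary measurable functions of the public record. Only neurons that have emitted a backward spike may change their incoming weights. At most $S$ backward spikes are emitted in total.

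This class allows timing codes, unlimited computation within each layer, and updates of any size. It contains the method of Section 4.1, stopped if its budget runs out.

**Theorem 2.** *Let $1\le\kappa\le L$. In a feedforward network, freeze the readout and the incoming weights of the top $\kappa-1$ layers. Train the rest on $x_1,\dots,x_Q$ by any event-driven rule with budget $S=o(S_\kappa)$. Let $f^\circ_\tau$ be the outputs of the untrained network with the same initial potentials. Then $f_\tau-f^\circ_\tau\to0$ in probability for every $\tau$.*

The proof is in Appendix B. Informally, $S$ spikes carry $O(S\log n)$ bits, so each layer passes on only a fraction $S\log n/n$ of the useful signal energy. The $S$ plastic neurons can inject energy $O(S)$. Learning therefore needs $S(S\log n/n)^\kappa\gtrsim1$, that is, $S\gtrsim S_\kappa$.

### 4.4. The Threshold for Classification

**Corollary 3.** *In a feedforward network, let only the incoming weights of layer $L-\kappa+1$ be plastic. Fix a finite set of distinct static inputs with arbitrary labels $\pm1$. Present any fixed sequence of $Q$ of them, and count a mistake whenever $y_\tau f_\tau\le0$.*

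1. *If $S/S_\kappa\to\infty$, some event-driven rule with budget $S$ has $\limsup_n\mathbb E[\text{mistakes}]\le C(1+\log Q)^2$, with $C$ independent of $Q$.*
2. *If $S/S_\kappa\to0$, every such rule has $\mathbb E[\text{mistakes}]\to Q/2$.*

The proof is in Appendix C.

## 5. Conclusion

In wide random feedforward SNNs, the number of error spikes needed for event-driven learning at depth $\kappa$ has threshold $(n/\log n)^{\kappa/(\kappa+1)}$. Almost all neurons can stay silent in every backward pass. Noisy ternary neurons reach the threshold, and no spike code in our class improves its order.

The results have several limitations. They are asymptotic, and they concern the kernel regime and a fixed number of updates. They do not address feature learning or leaky neurons, and we report no experiments. The method uses transposed weights, as SPIDE does, and stores masks and counts for every time step. For feedback networks we prove only the upper bound.

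## Appendix A. Proof of Theorem 1

In all appendices, "w.h.p." means with probability tending to one. We write $X\prec Y$ if $|X|\le Y(\log n)^C$ w.h.p. for some $C$. A quantity is *small* if it is $O(n^{-c})$ w.h.p. for some $c>0$. A *small combination* is a linear combination of boundedly many vectors with small coefficients.

We put $\langle x,y\rangle=x^\top y/n$ and $|x|_n=\langle x,x\rangle^{1/2}$. The hypotheses of Theorem 1 give $\theta^2\asymp\log n$ and $\varphi(\theta)\asymp r\theta$.

### A.1. Two tools

**Gaussian conditioning.** Training accesses each initial matrix $W$ through boundedly many products $Wx$ with count vectors and $W^\top y$ with error vectors. Let $q_\mu$ and $p_\beta$ be the Gram–Schmidt orthonormalizations, for $\langle\cdot,\cdot\rangle$, of these $x$ and $y$ respectively. There are independent standard Gaussian vectors $\xi_\mu,\zeta_\beta$, each independent of the past when first used, such that
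$$Wx=\sum_\mu\langle q_\mu,x\rangle\xi_\mu+\sum_\beta\Big(\langle\zeta_\beta,x\rangle-\sum_\mu H_{\beta\mu}\langle q_\mu,x\rangle\Big)p_\beta,\tag{5}$$
$$W^\top y=\sum_\beta\langle p_\beta,y\rangle\zeta_\beta+\sum_\mu\Big(\langle\xi_\mu,y\rangle-\sum_\beta H_{\beta\mu}\langle p_\beta,y\rangle\Big)q_\mu.\tag{6}$$
The sums run up to and including the current product. Here $H_{\beta\mu}=\langle p_\beta,\xi_\mu\rangle$ if $p_\beta$ precedes $q_\mu$, and $H_{\beta\mu}=\langle\zeta_\beta,q_\mu\rangle$ otherwise. In both cases $H_{\beta\mu}\prec n^{-1/2}$.

To verify (5), consider a new $q$. The component of $Wq$ along $p_\beta$ is $\langle W^\top p_\beta,q\rangle=\langle\zeta_\beta,q\rangle$. Its component orthogonal to all the $p_\beta$ is the projection of a fresh Gaussian vector. A new $p$ is handled symmetrically, and the new terms vanish on earlier vectors.

**Uniform deviations.** Each neuron has three kinds of random variables:

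- forward variables $\omega$, namely its row of $F$, its initial potentials and its entries of the $\xi_\mu$;
- its entries of the $\zeta_\beta$ and of $a$;
- its noises $\chi$.

These are i.i.d. across a layer. By (3), (5) and (6), everything the neuron computes is obtained from these variables and a finite list $\lambda$ of scalar coefficients, using boundedly many arithmetic operations and comparisons. Write $P_\lambda$ and $\mathbb E_\lambda$ for the law of one neuron with $\lambda$ held fixed, and $P_n$ for the average over the layer.

Events $B$ defined by such computations form a class of bounded VC dimension (Goldberg and Jerrum, 1995). For such a class, the relative deviation inequality gives $\sup_B|P_nB-PB|/(\sqrt{PB/n}+1/n)\prec1$ (Boucheron et al., 2005, Theorem 5.1). Let $g$ be 1 or one of the Gaussian variables. Applying the inequality to $B\cap\{\pm g>s\}$ and integrating over $0\le s\le\log n$ gives
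$$|P_n(g\mathbf 1_B)-\mathbb E_\lambda(g\mathbf 1_B)|\prec\sqrt{P_\lambda(B)/n}+1/n.\tag{7}$$
The Gaussian tails beyond $\log n$ are negligible. The bound is uniform in $\lambda$, so it holds at the realized coefficients.

### A.2. The induction

Write $\alpha=(\tau,j)$ for an active stage of a backward pass. Its *level* $\kappa_\alpha\le\kappa$ is $D-j+1$ in a feedback network and $L-\ell(j)+1$ in a feedforward one. We prove the following two statements w.h.p., in the order in which the vectors are computed.

**(F)** The forward currents satisfy
$$Z^{\tau j}=\bar Z^{\tau j}+(\text{small combination of the }\xi_\mu)+n^{-1/2}\sum_{\tau'<\tau}\ \sum_{\ell(k)=\ell(j)}\gamma^{\tau j}_{\tau'k}\,\delta^{\tau'k}.$$
Here the $\bar Z^{\tau j}$ are fixed linear forms in $\omega$ with the law of Section 3.2, and
$$\gamma^{\tau j}_{\tau'k}=-e_{\tau'}\big(A^{kj}+w_kw_j\Theta^{k-1,j-1}\big)(x_{\tau'},x_\tau)+o(1).$$

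**(B)** The backward currents satisfy
$$b^\alpha=G^\alpha+\nu_\alpha\cdot(\text{small combination of the layer's counts}).$$
Here $G^\alpha$ is a linear form in the $\zeta_\beta$ and $a$ with variance $\nu_\alpha^2$, and $\nu_\alpha\asymp(r\theta^2)^{-(\kappa_\alpha-1)/2}$.

One spike $c^\alpha$ shifts a current by $O(\varepsilon_\alpha)$, where $\varepsilon_\alpha=\vartheta_\alpha/\sqrt n$. By (B), $\varepsilon=\max_\alpha\varepsilon_\alpha$ satisfies
$$\varepsilon^2\lesssim\frac1{nr(r\theta^2)^\kappa}\asymp\Big(\frac{S_\kappa}{nr}\Big)^{\kappa+1}\to0.\tag{8}$$

Assume (F) and (B) for all vectors computed so far.

**Step 1: one neuron.** By Lemma 1, the masks and counts are determined by the signs of finitely many forms
$$Z^j-i,\qquad Z^j-Z^k-i,\qquad u+Z^j-i,$$
where $k<j$ are stages of one layer and one pass, and $i$ is an integer with $|i|\le T+1$.

The neuron's $\delta$'s take boundedly many values. For each fixed choice of these values, every form has a bounded density. If $w_j=1$, this is because the newest $\xi_\mu$ has a coefficient bounded away from zero, by Proposition 1(1). If $w_j=0$, it is because the bias coordinate makes $X^j$ and $X^j-X^k$ nonzero.

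Call $\omega$ *regular* if, for every choice of the $\delta$'s, all these signs agree with those of the limit neuron. By (F) and (8), $\omega$ is regular with probability $1-o(1)$.

Fix $\omega$, and freeze the counts in (B) at any of their boundedly many possible values. Then $b^\alpha/\nu_\alpha$ is Gaussian with variance 1 and small mean. For regular $\omega$ the counts really are fixed, so
$$P_\lambda(c^\alpha\ne0\mid\omega)=(1+o(1))\,r,\qquad \mathbb E_\lambda\big[\varphi(\sqrt2\theta\mp b^\alpha/\nu_\alpha)\mid\omega\big]=(1+o(1))\frac{\varphi(\theta)}{\sqrt2}.\tag{9}$$
For arbitrary $\omega$, summing over the frozen values bounds these quantities by $O(r)$ and $O(\varphi(\theta))$.

If two different spikes are both nonzero, then one of boundedly many Gaussians, each with small mean and variance at most 6, exceeds $2\sqrt2\theta$. This has probability $O(e^{-2\theta^2/3})=o(r)$.

A neuron without backward spikes has currents that differ from $\bar Z$ by a small combination of Gaussians. Hence $P_\lambda(N\ne\bar N)$ is small. By (7), the Gram matrices of the counts differ from their positive definite limits by small amounts. Thus the $q_\mu$ are bounded combinations of counts, and the Gram–Schmidt coefficients converge with small error.

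**Step 2: backward products.** Suppose that $\delta=\delta^{\tau j}$ is to be multiplied by $W^\top$. Let $k\ge j$ be the first active stage of its layer, and put $\alpha=(\tau,k)$. All gains occurring in $\delta$ are $O(\vartheta_\alpha)$. By (7) and (9), $\delta$ is supported on a fraction $O(r)$ of the neurons.

Each limit current of this layer from stage $j$ onward has a new independent Gaussian component. Hence $P(\bar R^{kj}=1)>0$. By Step 1 and (7), a fraction $\gtrsim r$ of the neurons have $R^{kj}=1$ and have generated exactly one spike so far, namely $c^\alpha$. On these neurons $\delta=\pm\vartheta_\alpha$, and all earlier error vectors vanish.

Therefore both $|\delta|_n$ and the distance of $\delta$ from the span of the earlier error vectors are of order
$$\vartheta_\alpha\sqrt r\asymp(r\theta^2)^{-\kappa_\alpha/2}.$$
This proves the claim about the next $\nu$. It also shows that each $p_\beta$ is a bounded combination of the normalized error vectors. Since $r\theta^2$ is small,
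$$\text{each }p_\beta\text{ is a small combination of the }\delta\text{'s}.\tag{10}$$

In (6) with $y=\delta$, the first sum is the required $G$, with variance $|\delta|_n^2$. The coefficient of each $q_\mu$ is $\prec\sqrt r\,|\delta|_n$, because $\delta$ has support fraction $O(r)$ and the entries of $\xi_\mu$ are $\prec1$.

The earlier weight updates add count vectors with coefficients $O(n^{-1/2}|\delta'|_n|\delta|_n)=O(\varepsilon\sqrt r\,|\delta|_n)$, where $\delta'$ is an earlier error vector. This proves (B) for the new current. At stage $D$, (B) holds with $G=a$.

**Step 3: the response to an earlier spike.** Consider a count $N^{\tau j}$ that has been computed. Under $P_\lambda$, the currents of pass $\tau$ do not involve that pass's initial potential. By Lemma 1, averaging over this potential replaces $N^{\tau j}$ by $\Psi=\Psi^{\tau j}$.

Given $\omega$ and the $G^\alpha$, the spikes are drawn in turn. Their probabilities are smooth in the $G^\alpha$, with bounded derivatives. Let $\zeta$ be the neuron's entry of some $\zeta_\beta$ or of $a$. Gaussian integration by parts gives
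$$\mathbb E_\lambda[\zeta N^{\tau j}]=\sum_\alpha\operatorname{Cov}(\zeta,G^\alpha)\,I^{\tau j}_\alpha,\tag{11}$$
$$I^{\tau j}_\alpha=\sum_\pm\mathbb E_\lambda\Big[\pm\,\nu_\alpha^{-1}\varphi(\sqrt2\theta\mp b^\alpha/\nu_\alpha)\big(\Psi^{\alpha,\pm1}-\Psi^{\alpha,0}\big)\Big].$$
The sum is over the active $\alpha=(\tau',k)$ of this layer with $\tau'<\tau$. The symbol $\Psi^{\alpha,s}$ denotes the value of $\Psi$ when $c^\alpha$ is forced to equal $s$ and all random variables are kept.

For regular $\omega$, forcing $c^\alpha$ changes no mask or count, and hence no later spike. Thus
$$\pm\big(\Psi^{\alpha,\pm1}-\Psi^{\alpha,0}\big)=\varepsilon_\alpha\sum_{k',j'}\bar R_{\tau'}^{kk'}\bar R_\tau^{jj'}\gamma^{\tau j'}_{\tau'k'}.$$

For the other $\omega$, let $\Omega_\alpha$ be the set on which some form of Step 1 is within $C\varepsilon_\alpha$ of zero for some choice of the $\delta$'s. Its probability is $O(\varepsilon_\alpha)$. Outside $\Omega_\alpha$, forcing $c^\alpha$ again changes no later spike, so the difference is $O(\varepsilon_\alpha)$. On $\Omega_\alpha$, the difference is $O(\varepsilon)$. These bounds integrate to $o(\varepsilon_\alpha)$ over the irregular $\omega$.

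Now use (9), together with the identity $\sqrt2\varphi(\theta)\varepsilon_\alpha/\nu_\alpha=n^{-1/2}$ and the recursion (2). We obtain
$$\sqrt n\,I^{\tau j}_{(\tau',k)}=-e_{\tau'}\Theta^{kj}(x_{\tau'},x_\tau)+o(1).\tag{12}$$

**Step 4: forward products.** The updates (3) contribute $-e_{\tau'}A^{kj}+o(1)$ to $\gamma^{\tau j}_{\tau'k}$. This proves (F) if $w_j=0$.

If $w_j=1$, apply (5) to $x=N^{\tau,j-1}$. By Step 1, the first sum, together with the initial input term if there is one, is $\bar Z^{\tau j}$ plus a small combination of the $\xi_\mu$.

In the second sum, replace the coefficient of $p_\beta$ by $\mathbb E_\lambda[\zeta_\beta N^{\tau,j-1}]$. By (7), the error is $\prec n^{-1/2}$. By (10), this changes each $\gamma$ by a small amount. Since $\operatorname{Cov}(\zeta_\beta,G^{\tau',k-1})=\langle p_\beta,\delta^{\tau'k}\rangle$, formula (11) gives
$$\sum_\beta\mathbb E_\lambda[\zeta_\beta N^{\tau,j-1}]\,p_\beta=\sum_{\tau',k}I^{\tau,j-1}_{(\tau',k-1)}\,\delta^{\tau'k}.$$
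The sum on the right runs over the error vectors that have been multiplied by $W^\top$.

By (12), this supplies the $\Theta$ term in (F). If the backward pass stops at this layer, the sum is empty and $\Theta$ vanishes in the layers below. The induction is complete. The bound on the number of spikes follows from Step 1 and (7).

**Step 5: the output.** Put $N=N^{\tau D}$. Since $\mathbb E[a\bar N]=0$,
$$f_\tau=\sqrt n\,P_n(a\bar N)+\sqrt n\,\mathbb E_\lambda[aN]+\sqrt n\,(P_n-\mathbb E_\lambda)\big[a(N-\bar N)\big].$$
The first terms converge jointly to $\Gamma$ by the central limit theorem. By (11) and (12), the second term is $-\sum_{\tau'<\tau}e_{\tau'}K(x_{\tau'},x_\tau)+o(1)$. The third is small by (7), because $P_\lambda(N\ne\bar N)$ is small. Continuity of the $E_\tau$ now gives (4). ∎

## Appendix B. Proof of Theorem 2

We use Talagrand's (1996) transportation inequality in the following form. If a random vector $Y$ has density at most $e^M$ with respect to a standard Gaussian, then there is a coupling $Y=G+U$ with $G$ standard Gaussian and $\mathbb E\|U\|^2\le2M$.

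Fix the rule's random bits, since all bounds will be uniform in them. Assume $S\ge1$. There are at most $(2QLn^{C_0+1}+1)^S$ possible records of backward spikes. Choose $M=O(S\log n)$ so that this number is at most $e^M/n$. Define
$$d_l=S\quad(l\le L-\kappa+1),\qquad d_l=1+Md_{l-1}/n\quad(l>L-\kappa+1).$$
Since $S=o(S_\kappa)$, we have
$$Md_{l-1}/n\le d_l\ \text{ for large }n,\qquad Md_L/n\to0.\tag{13}$$
Below, $W^l$ always denotes the initial matrix.

We construct subspaces of bounded dimension that contain the predictable part of each layer's activity. We then show that the remaining part has second moment $O(d_l)$ in every direction.

**Step 1: lists of vectors.** For $0\le\tau\le Q$, the list $\mathcal L^l_\tau$ consists of the count vectors of layer $l$ in passes $1,\dots,\tau$, together with finitely many *probes*.

In layer 1, the probes are the vectors $\Psi^j$ computed with the initial $F$, for all $Q$ inputs and all times. We keep a maximal subfamily that is linearly independent as functions of the row of $F$.

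In layer $l\ge2$, put $z_i^\tau=((W^lv)_i)_{v\in\mathcal L_\tau^{l-1}}$. A probe of $\mathcal L_\tau^l$ has entries $h([z_i^\tau])$. The brackets clip each coordinate to $[-\Lambda_l,\Lambda_l]$, where $\Lambda_l\ge\log^3n$ is a power of $\log n$. The functions $h$ are smooth, do not depend on $n$, and have polynomially bounded derivatives of all orders. Within each list they are linearly independent. We choose the functions in Step 2 and the $\Lambda_l$ in Step 3.

We record two facts, valid for any such choice.

First, the joint Gram matrix of all lists and untrained counts in a layer is w.h.p. within $n^{-c}$ of a deterministic limit. The exponent $c>0$ does not depend on the probes. In the limit, trained and untrained counts coincide, and currents are Gaussian with covariance given by the layer below.

To prove this, induct on $l$, beginning with the lists built from untrained counts. Given the lower layers, their currents are i.i.d. Gaussian across neurons. The matrix square root is $\tfrac12$-Hölder, so these currents can be coupled to the limit currents with small error. Probes have polylogarithmic size and Lipschitz constant, and clipping is negligible for Gaussian currents. By Lemma 1, two counts with the same initial potential differ with probability at most the maximum distance between their currents. Markov's and Hoeffding's inequalities give the convergence.

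The same two Lipschitz bounds show that the trained and untrained lists are at small $|\cdot|_n$-distance. Here we use that $\|W^l\|\le3$ w.h.p., that at most $S$ neurons are modified, and that a neuron's initial potential is independent of its currents in the same pass.

Second, the limit Gram matrix of each list $\mathcal L^l_\tau$ is positive definite. By the proof of Proposition 1(1), the counts have positive definite expected covariance given the currents. So a vanishing combination involves only probes. The probes are linearly independent continuous functions of a Gaussian vector, which is nondegenerate by induction.

**Step 2: choice of the probes.** We proceed upward through the layers $l\ge2$. Within a layer we take $\tau=Q,\dots,1$, starting with no probes in $\mathcal L^l_Q$.

The *new vectors* of round $\tau$ in a layer are its trained and untrained counts in pass $\tau$ and the probes of $\mathcal L_\tau$. Put $V^l=\operatorname{span}\mathcal L^l_{\tau-1}$. Every vector $v$ of a layer has a decomposition
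$$v=\sum_{v'\in\mathcal L_{\tau-1}}B_{vv'}v'+v^\perp,$$
with $v^\perp$ orthogonal to that layer's subspace.

For the untrained counts of pass $\tau$ and the members of $\mathcal L_\tau$ in layer $l-1$, let $\Sigma$ be the Gram matrix of the $v^\perp$. Put $\lambda=(B,\Sigma)$. By Step 1, w.h.p. $\lambda$ is within $O(n^{-c})$ of a deterministic $\lambda_0$.

Let $v$ be a new vector of layer $l$ with defining function $h_v$. For a count, $h_v$ is the appropriate $\Psi^j$. With $\xi$ standard Gaussian, set
$$\bar h_v(z;\lambda)=\mathbb E\,h_v(Bz+\Sigma^{1/2}\xi).$$
This function is smooth in $z$ and in $\lambda$ near $\lambda_0$, with derivatives bounded polynomially in $z$. For probes, this follows from the Gaussian identity $\partial_{\Sigma_{ab}}\mathbb Eh=\frac12\mathbb E\,\partial_a\partial_bh$, which is valid along segments of positive semidefinite matrices. For counts, it holds because $\Psi^j$ is bounded and the relevant block of the limit $\Sigma$ is positive definite.

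Fix $J\ge2/c$. As the probes of $\mathcal L^l_{\tau-1}$, take a basis of the span of all $\lambda$-derivatives of order at most $J$ of the functions $\bar h_v(\cdot\,;\lambda)$ at $\lambda_0$.

**Step 3: the induction over passes.** We show by induction on $\tau$ that the following hold w.h.p.

**(a)** For $2\le l\le L$ and $v\in\mathcal L_\tau^{l-1}$, the vector $W^lv$ is the sum of a vector with entries $O(\log n)$ and a vector of squared norm $O(\Lambda'_ld_l)$. Here $\Lambda'_l\ge1$ is a power of $\log n$ that depends on no clipping level other than $\Lambda_2,\dots,\Lambda_{l-1}$.

**(b)** For $v\in\mathcal L^L_\tau$, we have $a^\top v\prec\sqrt n$.

Take $\Lambda_l=\Lambda_l'\log^3n$. Then (a) implies that at most $d_l$ neurons of layer $l$ have a coordinate of $z_i^\tau$ larger than $\Lambda_l/\log n$ in absolute value. We call these neurons *exceptional*.

For $\tau=0$, both statements hold because each list is independent of the weights above it. Assume them for $\tau-1$.

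**Step 4: conditioning on the spikes.** Let $\Pi$ be the record of backward spikes before pass $\tau$. For a fixed candidate $\pi$, replay training with $\pi$ in place of the true spikes. The replay determines the forward passes before $\tau$ and the lists $\mathcal L_{\tau-1}$ from $F$, the earlier initial potentials, and adaptively chosen products $W^lv$ and $a^\top v$. Let $\mathcal G_\pi$ be this information.

Given $\mathcal G_\pi$, the restrictions of $\sqrt nW^l$ to $(V^{l-1})^\perp$, for $2\le l\le L$, and of $a$ to $(V^L)^\perp$ are independent standard Gaussian *blocks*.

The event $\Pi=\pi$ says that each layer, shown the replayed public record, emits its part of $\pi$. Given $\mathcal G_\pi$, this is a product event with one factor for each block. Put $p_\pi=P(\Pi=\pi\mid\mathcal G_\pi)$. Then
$$\sum_\pi P(\Pi=\pi,\ p_\pi<e^{-M})\le1/n.$$
So w.h.p. the conditional law $P'$, given $\Pi=\pi$ and $\mathcal G_\pi$, has independent blocks, each with density at most $e^M$.

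Fix such a conditioning at which (a) and (b) hold for $\tau-1$. The subspaces $V^l$ and all weight increments are now deterministic. Write each block as $G+U$ by Talagrand's inequality, independently across blocks. If $y$ is orthogonal to the relevant subspace, and depends only on lower blocks and on the initial potentials of pass $\tau$, then $y$ is independent of $(G,U)$. Therefore
$$\mathbb E'\|Uy\|^2/n\le(2M/n)\,\|\mathbb E'yy^\top\|.\tag{14}$$

**Step 5: contraction through the layers.** Let $\mathcal E_l$ be the event that the Gram estimates of Step 1 hold for the new vectors and the lists $\mathcal L_{\tau-1}$ in layers $1,\dots,l$. It depends only on those layers. We claim that every new vector $v$ of layer $l$ satisfies
$$\big\|\mathbb E'\big[\mathbf 1_{\mathcal E_l}\,v^\perp(v^\perp)^\top\big]\big\|\le C_vd_l.\tag{15}$$
For counts, $C_v$ is a constant. For probes, it is a power of $\log n$ that depends on no clipping level above $\Lambda_l$.

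In layer 1, the probes lie in $V^1$. A count is an element of $V^1$, plus bounded independent centered rounding noise, plus a bounded vector with at most $S$ nonzero entries. This gives (15).

Let $l\ge2$, and work on $\mathcal E_{l-1}$. Let $v'$ range over the vectors of layer $l-1$ whose currents define $v$. These currents are
$$Bz_i^{\tau-1}+n^{-1/2}(Gv'^\perp)_i+n^{-1/2}(Uv'^\perp)_i .$$
Let $\tilde v$ be obtained by applying $h_v$, with clipping in the case of a probe, to these currents without the $U$ terms. Then $v$ is the sum of five parts.

1. *The mean of $\tilde v$ given the lower layers.* At a non-exceptional neuron, this is within $1/n$ of $\bar h_v(z_i^{\tau-1};\lambda)$, since clipping has superpolynomially small probability. It is therefore within $2/n$ of the degree-$J$ Taylor polynomial at $\lambda_0$. By Step 2, this polynomial, evaluated at the clipped currents, defines a vector in $V^l$. At each of the at most $d_l$ exceptional neurons, the discrepancy is polylogarithmic. For counts it is $O(1)$, because the constant Taylor term lies in $[0,T]$ and the other terms are small.
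2. *The deviation of $\tilde v$ from that mean.* Its entries are conditionally independent and centered. They are bounded by a constant for counts, and by a power of $\log n$ for probes.
3. *The effect of the $U$ terms.* By (14) and the claim for layer $l-1$, its expected squared norm is $O\big(\operatorname{Lip}^2\cdot(M/n)\,d_{l-1}\max_{v'}C_{v'}\big)$, where $\operatorname{Lip}$ is the Lipschitz constant of the clipped function. For a count, $\operatorname{Lip}=1$ and all the $v'$ are counts.
4. *For a count, the rounding noise of Lemma 1.* Its entries are conditionally independent, centered and bounded.
5. *For a trained count, the effect of the modified neurons.* Its squared norm is at most $T^2S$, and it vanishes when $l>L-\kappa+1$.

By (13), after an element of $V^l$ is removed, each part has a second-moment matrix of norm $O(C_vd_l)$. Projecting onto $(V^l)^\perp$ proves (15).

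**Step 6: conclusion.** The events $\mathcal E_l$ hold w.h.p. Consider the three terms of the currents displayed in Step 5, for any $v'\in\mathcal L^{l-1}_\tau$. The first satisfies (a) by induction. The second has entries $O(\log n)$ w.h.p. The third has squared norm at most $C_{v'}d_l\log n$ w.h.p., by (13)–(15) and Markov's inequality. This proves (a) for $\tau$, with the stated dependence of $\Lambda_l'$.

For a new vector $v$ of layer $L$,
$$\frac{a^\top v}{\sqrt n}=\sum_{v'\in\mathcal L^L_{\tau-1}}B_{vv'}\frac{a^\top v'}{\sqrt n}+\frac{Gv^\perp}{\sqrt n}+\frac{Uv^\perp}{\sqrt n}.$$
Each term is $\prec1$, which proves (b) for $\tau$.

Finally, subtract this identity for the untrained final count from the identity for the trained one. The coefficients $B$ have the same limit, so the first terms differ by a small amount. The two counts are at small $|\cdot|_n$-distance, so the Gaussian terms also differ by a small amount. On $\mathcal E_L$, the last terms have second moment $O(Md_L/n)$, which tends to zero by (13). Hence $f_\tau-f_\tau^\circ\to0$ in probability. ∎

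## Appendix C. Remaining proofs

**Proof of Proposition 1.** (1) For a given pass, let $O_j$ be the event that the limit currents of layer $\ell(j)$, up to stage $j$, are strictly increasing and lie in $(0,1)$. On $O_j$, the counts are the indicators $\mathbf 1\{u\ge1-\bar Z^k\}$. These have positive definite covariance given the currents.

Different passes are independent given the currents. So if $P(O_j)>0$ for every pass, the expected conditional covariance of all counts up to stage $j$ is positive definite.

In layer 1, the bias coordinate puts the vectors $(st)_{t\le T}$, $s\in\mathbb R$, in the support of the currents, so $P(O_j)>0$. In the other layers, the currents are nondegenerate by induction on $j$, and again $P(O_j)>0$.

(2) We show by induction on stages that the currents of a pass on $x$ can be written as $g(x)$ plus Gaussian noise independent across passes, where $g$ is one Gaussian process over inputs. Put $\tilde N^j(x)=\mathbb E[\bar N^j\mid g]$. The next $g$ has covariance $\mathbb E\,\tilde N(x)\tilde N(x')$, plus the input term. The next noise has covariance $\mathbb E\operatorname{Cov}(\bar N\mid g)$.

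Put $\tilde R=\mathbb E[\bar R\mid g]$. By (2), $\Theta^{kj}(x,x')$ is the inner product of $\Phi^k(x)$ and $\Phi^j(x')$, where
$$\Phi^k=\sum_{k'}\tilde R^{kk'}\otimes\Big(\sqrt{\eta_{\ell(k)}}\,w_{k'}\tilde N^{k'-1}\ \oplus\ \sqrt{\eta_0}\,\mathbf 1_{\ell(k)=1}X^{k'}\ \oplus\ w_{k'}\Phi^{k'-1}\Big).$$
Hence $K$ is positive semidefinite.

(3) For static $x$, all terms in the expansion of $K(x,x)$ are nonnegative. The term that follows the last time step is positive, because $P(O_j)>0$. So $\Phi^D(x)\ne0$.

Let $F_i$ denote a row of $F$. If layer 1 is trained, let $H_x$ be the span of $\mathbf 1\{0<F_i\cdot x<1\}\,x$. Otherwise let $H_x$ be the span of the $\tilde N^j(x)$ in the layer below the trained one. In both cases $\Phi^D(x)\in\mathcal H\otimes H_x$ for a fixed Hilbert space $\mathcal H$. It suffices to show that the spaces $H_x$ are linearly independent.

In layer 1, the mean counts are multiples of $\min(1,\max(0,F_i\cdot x))$. This function and the indicator above are nonsmooth on the hyperplane $F_i\cdot x=1$. The functions belonging to other inputs are smooth at generic points of that hyperplane. This gives independence in layer 1.

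Suppose that the spans are independent in one layer. In the next layer, the support of $(g(x))_x$ is then the product of the supports of the $g(x)$. So a relation $\sum_xh_x(g(x))=0$, with $h_x$ in the span of the $\tilde N^j(x)$, forces each $h_x$ to be constant.

The covariance of $g(x)$ has positive entries. Its support therefore contains a ray on which all currents tend to $-\infty$, and all mean counts tend to zero. Thus $h_x=0$. ∎

**Proof of Corollary 3.** For (2), Theorem 2 gives $f_\tau-f_\tau^\circ\to0$. The output $f^\circ_\tau$ converges to a nondegenerate centered Gaussian. So each mistake has limiting probability $1/2$.

For (1), use Section 4.1 with $nr=\min(\sqrt{SS_\kappa},\,S_\kappa\log n)$. Theorem 1 applies, and the budget suffices w.h.p. Take the logistic loss, and scale the learning rate so that $K(x,x)\le1$ on the data. By Proposition 1(3), some $\phi^*$ in the reproducing kernel Hilbert space of $K$ has $y\phi^*(x)\ge1$ on the data.

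We now apply the standard regret argument for online gradient descent. Write (4) as $f_\tau=\Gamma_\tau+\phi_\tau(x_\tau)$, where $\phi_1=0$ and $\phi_{\tau+1}=\phi_\tau-e_\tau K(x_\tau,\cdot)$. Put
$$J_\tau(\phi)=\log\big(1+e^{-y_\tau(\Gamma_\tau+\phi(x_\tau))}\big).$$
By convexity and the inequality $e_\tau^2\le J_\tau(\phi_\tau)$, every $\phi$ satisfies
$$\|\phi_{\tau+1}-\phi\|^2\le\|\phi_\tau-\phi\|^2-J_\tau(\phi_\tau)+2J_\tau(\phi).$$

Take $\phi=\rho\phi^*$ with $\rho=\log Q+T^2/2$. Since $\operatorname{Var}\Gamma_\tau\le T^2$, we have $\mathbb EJ_\tau(\phi)\le e^{-\rho+T^2/2}=1/Q$. Summing over $\tau$ gives
$$\mathbb E\sum_\tau J_\tau(\phi_\tau)\le\rho^2\|\phi^*\|^2+2.$$
Each mistake costs at least $\log2$. The set $\{y_\tau f_\tau\le0\}$ is closed, so the portmanteau theorem transfers the bound to $\limsup_n\mathbb E[\text{mistakes}]$. ∎
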